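# Symbol-based versus best $\tau$ preconditioners for symmetrized multilevel Toeplitz systems: two-sided estimates and application to fractional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbol-based $\tau$ preconditioners were recently proposed for solving symmetrized multilevel Toeplitz systems by the minimal residual method. We ask how far they are from the best positive definite matrix of the $\tau$ algebra, in terms of the preconditioned condition number.

We first consider Kronecker sums of diagonally dominant Toeplitz matrices whose off-diagonal entries are nonpositive and decay monotonically. For these, the symbol-based choice is best up to a factor depending only on the number of levels and an additive term $O(\log n)$. The logarithm cannot be removed in general.

We then treat Riemann–Liouville diffusion with constant coefficients on the unit cube, discretized by the shifted Grünwald formula and the implicit Euler method with time step at most one. Here the symbol-based choice is best up to a constant factor. We determine the condition number for all fractional orders, meshes and such time steps, up to constants depending on the dimension and the diffusion coefficients. As the orders tend to one, it grows like the logarithm of the Courant number if one direction is nonsymmetric. With two or more nonsymmetric directions and equal Courant numbers, it grows like the square root.

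The upper bounds rest on a logarithmic estimate for the absolute value Toeplitz preconditioner. This estimate requires only the sign pattern and diagonal dominance, and no sector condition.

**Keywords:** $\tau$ preconditioners, multilevel Toeplitz matrices, symmetrization, M-matrices, fractional diffusion equations

## 1 Introduction

The $\tau$ algebra consists of the matrices diagonalized by the discrete sine transform. It is a classical source of preconditioners for real symmetric Toeplitz systems [3]. When the generating function has a zero of fractional order at most two, it provides spectrally equivalent preconditioners, also for the multilevel matrices of Riesz fractional diffusion [8, 16]. For general multilevel systems, matrix algebra preconditioners have well-known limitations [15, 20].

A real nonsymmetric multilevel Toeplitz matrix $T_{\mathbf n}(g)$ becomes symmetric after multiplication by the exchange matrix $Y_{\mathbf n}$. Pestana and Wathen [18] used this fact to apply the minimal residual (MINRES) method, and the spectral distribution of the multilevel symmetrized matrices was found in [4, 12]. For a symmetric positive definite preconditioner $P$, let $\kappa(P)$ be the ratio of the largest to the smallest modulus of the eigenvalues of $P^{-1}Y_{\mathbf n}T_{\mathbf n}(g)$. The residuals satisfy [6]

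$$
\|r_s\|_{P^{-1}}\le 2\Big(\frac{\kappa(P)-1}{\kappa(P)+1}\Big)^{\lfloor s/2\rfloor}\|r_0\|_{P^{-1}}. \tag{1}
$$

Pestana [17] introduced the ideal preconditioners $T_{\mathbf n}(\operatorname{Re}g)$ and $T_{\mathbf n}(|g|)$. She bounded $\kappa$ for the first in terms of $\sup|\operatorname{Im}g|/\operatorname{Re}g$. For the second she obtained a cluster, but no bound on the eigenvalues nearest to zero.

Li and Hon [10] analyzed a $\tau$ approximation of $T_{\mathbf n}(\operatorname{Re}g)$ for Riemann–Liouville (R.-L.) equations; see also [11]. Their bound is independent of the mesh, but grows like $1/(\alpha-1)$ as the fractional order $\alpha$ tends to one. Hon, Li, Sormani, Krause and Serra-Capizzano [7] then built a $\tau$ preconditioner from the moduli of the one-dimensional generating functions, and observed better behaviour for $\alpha$ close to one. Their analysis concerns the asymptotic distribution of the eigenvalues and does not estimate $\kappa$.

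A $\tau$ matrix has one free eigenvalue for each unknown, and these eigenvalues need not be samples of a regular function. For instance, $Y_{\mathbf n}$ itself is a $\tau$ matrix. It is therefore natural to ask how much is lost by following the symbol. To answer this, we compare the preconditioner $P_{\mathbf n}$ of [7] with

$$
\kappa_\tau:=\inf\{\kappa(P):\ P\text{ a positive definite multilevel }\tau\text{ matrix}\}.
$$

Our first main result, Theorem 2, concerns the Kronecker sums with monotone coefficients described in Hypothesis 1. It gives an explicit number $\rho$, which measures the cancellation between different directions in $g$, such that

$$
\rho\lesssim\kappa_\tau\le\kappa(P_{\mathbf n})\lesssim\rho+\log\max_i n_i .
$$

The constants depend only on the number of levels. Example 1 has $\kappa(P_n)\asymp\log n$ and $\kappa_\tau<2.62$, so a logarithmic loss does occur.

Our second main result, Theorem 3, concerns the first-order R.-L. scheme of [7] on the unit cube, with time step $\Delta t\le1$. Let $M_i=\Delta t/h_i^{\alpha_i}$ be the Courant numbers. Then

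$$
\kappa_\tau\asymp\kappa(P_{\mathbf n})\asymp 1+\max_i\min\Big\{\frac1{\alpha_i-1},\log(1+M_i)\Big\}
+\max_{i\ne l}\min\Big\{\frac1{\alpha_i-1},\frac1{\alpha_l-1},\sqrt{M_i},\sqrt{M_l}\Big\}. \tag{2}
$$

The indices run over the nonsymmetric directions, and an empty maximum is zero. The constants depend only on the dimension and the diffusion coefficients. We also find the exact order for the preconditioner of [10].

Both upper bounds come from Theorem 1. It bounds the eigenvalues nearest to zero for Pestana's preconditioner $T_{\mathbf n}(|g|)$ whenever $g$ generates diagonally dominant M-matrices. To our knowledge, neither this bound nor lower bounds over the whole $\tau$ algebra for the symmetrized fractional problem have appeared before.

Section 2 fixes the notation. Section 3 treats the ideal preconditioner and Section 4 the $\tau$ algebra. Section 5 contains the application to R.-L. equations, and Section 6 gives analytical examples.

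## 2 Preliminaries

### 2.1 Notation

Let $\mathbf n=(n_1,\dots,n_k)$ with all $n_i\ge2$. Put $n_{\max}=\max_in_i$, $h_i=1/(n_i+1)$ and $\delta_i=\pi h_i$. We drop the index $i$ when only one direction is involved. We write $\iota$ for the imaginary unit, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean and spectral norms. We set $\xi(\theta)=2-2\cos\theta$.

The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For symmetric matrices, these refer to the positive semidefinite order $\preceq$. Up to the end of Section 4, all constants depend only on $k$.

For a real matrix $A$, let $\mathcal H(A)=(A+A^\top)/2$ and $D(A)=\operatorname{diag}(\mathcal H(A)\mathbf 1)$. Suppose that $A$ has nonpositive off-diagonal entries and $E$ has nonnegative entries. Then Gershgorin's theorem gives

$$
D(A)\preceq\mathcal H(A),\qquad \pm\mathcal H(E)\preceq D(E). \tag{3}
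$$

### 2.2 Multilevel Toeplitz and $\tau$ matrices

An integral without limits or measure denotes the mean over $[-\pi,\pi]^k$. A vector $u=(u_{\mathbf s})_{\mathbf s=\mathbf 1}^{\mathbf n}$ is extended by zero to $\mathbb Z^k$, and $\hat u(\boldsymbol\theta)=\sum_{\mathbf s}u_{\mathbf s}e^{\iota\langle\mathbf s,\boldsymbol\theta\rangle}$. The Toeplitz matrix generated by $f$ is defined by

$$
v^*T_{\mathbf n}(f)u=\int f\,\hat u\,\overline{\hat v}. \tag{4}
$$

Thus $T_{\mathbf n}$ preserves inequalities between real functions, and $\|T_{\mathbf n}(f)u\|^2\le\int|f|^2|\hat u|^2$. The Cauchy–Schwarz inequality gives

$$
|v^*T_{\mathbf n}(f)u|^2\le\big(v^*T_{\mathbf n}(w)v\big)\big(u^*T_{\mathbf n}(w)u\big)\qquad\text{if }|f|\le w. \tag{5}
$$

The vectors $q_j=\sqrt{2h}\,(\sin js\delta)_{s=1}^n$, $1\le j\le n$, are orthonormal. A multilevel $\tau$ matrix is a real matrix having all the products $q_{\mathbf j}=q_{j_1}\otimes\dots\otimes q_{j_k}$ as eigenvectors. We denote by $\tau_{\mathbf n}(w)$ the one with eigenvalues $w(j_1\delta_1,\dots,j_k\delta_k)$. In particular, $\tau_n(\xi)=T_n(\xi)$. Since $Y_nq_j=(-1)^{j+1}q_j$, the matrix $Y=Y_{n_1}\otimes\dots\otimes Y_{n_k}$ is a $\tau$ matrix.

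### 2.3 The condition number of the symmetrized system

Let $T=T_{\mathbf n}(g)$ be real and invertible. Then $YTY=T^\top$, and we put $S=\mathcal H(T)=T_{\mathbf n}(\operatorname{Re}g)$. For $P\succ0$, define

$$
U(P)=\|P^{-1/2}TP^{-1/2}\|,\qquad V(P)=\|P^{1/2}T^{-1}P^{1/2}\|.
$$

Suppose that $P$ commutes with $Y$, as all $\tau$ matrices and all real symmetric multilevel Toeplitz matrices do. Then $P^{-1}YT$ is similar to the symmetric matrix $YP^{-1/2}TP^{-1/2}$. The extreme moduli of its eigenvalues are $U(P)$ and $1/V(P)$, so $\kappa(P)=U(P)V(P)$.

Since $P\preceq cP'$ means $\|P^{1/2}P'^{-1/2}\|^2\le c$, we have

$$
P\preceq cP'\quad\Longrightarrow\quad V(P)\le cV(P'),\quad U(P')\le cU(P). \tag{6}
$$

## 3 Spectral properties of the absolute value Toeplitz preconditioner

In this section we assume only that

$$
g(\boldsymbol\theta)=\nu+\sum_{\mathbf j\ne\mathbf 0}a_{\mathbf j}\big(1-e^{\iota\langle\mathbf j,\boldsymbol\theta\rangle}\big)\not\equiv0,\qquad \nu\ge0,\quad a_{\mathbf j}\ge0,\quad\sum_{\mathbf j} a_{\mathbf j}<\infty. \tag{7}
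$$

Then $\operatorname{Re}g$ is nonnegative and not identically zero, so $S\succ0$. For $t>0$, put

$$
F_t=tT(T+tI)^{-1},\qquad B_t=T_{\mathbf n}\Big(\frac{tg}{g+t}\Big),\qquad W_t=\mathcal H(F_t),
$$

and let $F_\infty=T$ and $W_\infty=S$.

The first lemma is a matrix form of the comparison between killing a Markov process before and after subordination [21].

**Lemma 1.** *For $0<t<\infty$, the matrices $F_t$ and $B_t$ have nonpositive off-diagonal entries. The matrices $E_t=F_t-B_t$ and $T^{-1}$ have nonnegative entries. Moreover, $\mathcal H(B_t)\preceq2W_t$.*

*Proof.* Write $g=g_0-\phi$, where $g_0=\nu+\sum a_{\mathbf j}$ and $\phi$ has the Fourier coefficients $a_{\mathbf j}$. Then

$$
(T+tI)^{-1}=\sum_{r\ge0}\frac{T_{\mathbf n}(\phi)^r}{(g_0+t)^{r+1}},\qquad
T_{\mathbf n}\Big(\frac1{g+t}\Big)=\sum_{r\ge0}\frac{T_{\mathbf n}(\phi^r)}{(g_0+t)^{r+1}}.
$$

An entry of $T_{\mathbf n}(\phi^r)$ is a sum of nonnegative weights of lattice paths. The same entry of $T_{\mathbf n}(\phi)^r$ retains only the paths that stay in the index box. Hence, entrywise,

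$$
0\le(T+tI)^{-1}\le T_{\mathbf n}\big(1/(g+t)\big).
$$

Letting $t\to0$ gives $T^{-1}\ge0$. The other sign assertions follow from $F_t=tI-t^2(T+tI)^{-1}$ and $B_t=tI-t^2T_{\mathbf n}(1/(g+t))$.

The Fourier coefficients of $1/(g+t)$ are nonnegative, with sum $1/(\nu+t)\le1/t$. Therefore $D(B_t)\succeq0$, and (3) yields

$$
\mathcal H(B_t)=W_t-\mathcal H(E_t)\preceq W_t+D(E_t)\preceq W_t+D(F_t)\preceq2W_t.\qquad\square
$$

The second lemma uses only $S\succ0$. It is in the spirit of Kato's estimates for fractional powers of accretive operators [9].

**Lemma 2.** *For finitely many $t_r\in(0,\infty]$ and $c_r>0$,*

$$
V\Big(\sum_rc_rW_{t_r}\Big)\le2\sum_rc_r.
$$

*If $0<m\le\sigma_{\min}(T)$, then $mI\preceq4W_m$.*

*Proof.* Let $G=T^{-1}$, so that $\mathcal H(G)=G^\top SG\succ0$. For $\sigma=1/t\ge0$, put $G_\sigma=G+\sigma I$ and $X_\sigma=\mathcal H(G_\sigma)\succeq\sigma I$. Then $F_t=G_\sigma^{-1}$, and

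$$
W_t=G_\sigma^{-\top}X_\sigma G_\sigma^{-1}=G_\sigma^{-1}X_\sigma G_\sigma^{-\top}.
$$

For $t=m$ we have $\|G_\sigma\|\le2\sigma$, which gives the last assertion.

The matrix $X_\sigma^{-1/2}G_\sigma X_\sigma^{-1/2}$ is the identity plus a skew-symmetric matrix. Hence $\|X_\sigma^{1/2}G_\sigma^{-1}X_\sigma^{1/2}\|\le1$. For $\sigma>0$ it follows that $\|X_\sigma^{1/2}G_\sigma^{-1}\|$ and $\|G_\sigma^{-1}X_\sigma^{1/2}\|$ are at most $\sigma^{-1/2}$.

Let $\sigma'=1/t'\le\sigma$. Using $G=G_{\sigma'}-\sigma'I$ and $X_{\sigma'}\preceq X_\sigma$, we get

$$
\|W_t^{1/2}GW_{t'}^{1/2}\|
=\big\|X_\sigma^{1/2}\big(G_\sigma^{-1}-\sigma'G_\sigma^{-1}G_{\sigma'}^{-1}\big)X_{\sigma'}^{1/2}\big\|\le2.
$$

The case $\sigma'\ge\sigma$ is symmetric.

Let $J$ be the block column with blocks $\sqrt{c_r}\,W_{t_r}^{1/2}$. Then $J^\top J=\sum_r c_rW_{t_r}$ and $V(J^\top J)=\|JGJ^\top\|$. The $(r,r')$ block of $JGJ^\top$ has norm at most $2\sqrt{c_rc_{r'}}$, so $\|JGJ^\top\|\le2\sum_r c_r$. $\square$

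**Theorem 1.** *Let $g$ satisfy (7).*

*(a) For every $0<m\le\sigma_{\min}(T)$ and every integer $\ell\ge1$,*

$$
V\Big(mI+S+\ell^{-1}T_{\mathbf n}\big(\min\{|g|,2^\ell m\}\big)\Big)\le36.
$$

*(b) With $\ell=1+\lfloor\log_2(\|g\|_\infty\|T^{-1}\|)\rfloor$, every eigenvalue $\lambda$ of $T_{\mathbf n}(|g|)^{-1}YT$ satisfies*

$$
\frac1{18\ell+8}\le|\lambda|\le1.
$$

*Proof.* If $\operatorname{Re}z\ge0$, then

$$
\operatorname{Re}\frac{tz}{z+t}\ge\frac{t|z|^2}{(|z|+t)^2}.
$$

When $|z|\ge t$, the right side is at least $\frac29\min\{|z|,2t\}$. With $t_r=2^rm$, it follows that

$$
\min\{|g|,2^\ell m\}\le m+\frac92\sum_{r=0}^{\ell-1}\operatorname{Re}\frac{t_rg}{g+t_r}.
$$

Lemmas 1 and 2 now give

$$
T_{\mathbf n}\big(\min\{|g|,2^\ell m\}\big)\preceq4W_m+9\sum_{r=0}^{\ell-1}W_{t_r}. \tag{8}
$$

The matrix in (a) is thus at most $8W_m+W_\infty+(9/\ell)\sum_rW_{t_r}$. The weights add up to $18$, so (a) follows from Lemma 2 and (6).

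For (b), take $m=\sigma_{\min}(T)$. The left side of (8) is then $T_{\mathbf n}(|g|)$, whence $V(T_{\mathbf n}(|g|))\le18\ell+8$. Finally, $U(T_{\mathbf n}(|g|))\le1$ by (5). $\square$

## 4 Spectral analysis of $\tau$ preconditioners for Kronecker sums

Let $\mathcal M$ be the class of functions

$$
f(\theta)=\sum_{j\ne0}a_j(1-e^{\iota j\theta}),\qquad a_1\ge a_2\ge\dots\ge0,\quad a_{-1}\ge a_{-2}\ge\dots\ge0,\quad\sum_j a_j<\infty .
$$

If $f\in\mathcal M$, then $\operatorname{Im}f$ is odd, while $\operatorname{Re}f$ is even and belongs to $\mathcal M$. We assume the following throughout this section.

**Hypothesis 1.** The generating function is $g(\boldsymbol\theta)=\nu+\sum_{i=1}^kf_i(\theta_i)\not\equiv0$, with $\nu\ge0$ and $f_i\in\mathcal M$. It may depend on $\mathbf n$.

We define

$$
p(\boldsymbol\theta)=\nu+\sum_{i=1}^k|f_i(\theta_i)|,\qquad P_{\mathbf n}=\tau_{\mathbf n}(p),\qquad \mu=p(\boldsymbol\delta)>0, \tag{9}
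$$

where $\boldsymbol\delta=(\delta_1,\dots,\delta_k)$. The matrix $P_{\mathbf n}$ is the symbol-based preconditioner. Remark 2 shows that the version implemented in [7] is uniformly equivalent to it.

Let $b(\boldsymbol\theta)$ be the second largest of the $k$ numbers $|\operatorname{Im}f_i(\theta_i)|$, with $b=0$ if $k=1$. Put

$$
\rho=1+\max_{\boldsymbol\theta}\frac{b(\boldsymbol\theta)}{\mu+\operatorname{Re}g(\boldsymbol\theta)}. \tag{10}
$$

### 4.1 Estimates for the generating function

For $f\in\mathcal M$, let $K(t)=\sum_ja_j\min\{1,j^2t^2\}$. This truncated moment, and the truncated drift in Lemma 5, are familiar from Pruitt's exit time estimates for random walks [19].

**Lemma 3.** *Let $f\in\mathcal M$, $0<t\le\pi$ and $\theta,\theta'\in\mathbb R$. Then:*

*(i) $\frac2{\pi^2}K(t)\le\operatorname{Re}f(t)\le2K(t)$. In particular, $\operatorname{Re}f(\theta)\le\pi^2\operatorname{Re}f(t)$ for $|\theta|\le t$.*

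*(ii) $|\operatorname{Im}f(\theta)-\frac\theta t\operatorname{Im}f(t)|\le2\max\{1,\theta^2/t^2\}K(t)$, and $t|\operatorname{Im}f(t)|\le\pi K(t)$.*

*(iii) $|f(\theta)|\lesssim(1+\xi(\theta)/t^2)\,|f(t)|$.*

*(iv) $|f(\theta+\theta')-f(\theta)|\le\operatorname{Re}f(\theta)+2|f(\theta')|$.*

*Proof.* (i) The upper bound holds term by term. Each side of $(a_j)$ is a nonnegative combination of indicators of initial segments. For the lower bound it therefore suffices to show that

$$
\sum_{j=1}^r(1-\cos jt)\ge\frac2{\pi^2}\sum_{j=1}^r\min\{1,j^2t^2\}.
$$

If $rt\le\pi$, this holds term by term. Otherwise it follows from

$$
\sum_{j=1}^r\cos jt\le\frac1{2\sin(t/2)}\le\frac\pi{2t}\le\frac r2.
$$

(ii) For $a\ge0$ and real $y$,

$$
|\sin ay-a\sin y|\le\min\{1+a,(a+a^2)y^2/2\}.
$$

Take $a=|\theta|/t$ and $y=jt$, and sum against $a_j$. The second bound follows from $t|\sin jt|\le\pi\min\{1,j^2t^2\}$.

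(iii) We may take $|\theta|\le\pi$, so that $\theta^2\asymp\xi(\theta)$. Combine (i), (ii) and $K(\theta)\le\max\{1,\theta^2/t^2\}K(t)$.

(iv) We have

$$
f(\theta)+f(\theta')-f(\theta+\theta')=\sum_ja_j(1-e^{\iota j\theta})(1-e^{\iota j\theta'}).
$$

By the arithmetic–geometric mean inequality, the modulus of this sum is at most $\operatorname{Re}f(\theta)+\operatorname{Re}f(\theta')$. $\square$

### 4.2 Upper bounds

The next lemma extends the spectral equivalences of [8, 16] to $|f|$, uniformly over $\mathcal M$. Its proof uses the concave majorant device of interpolation theory [2].

**Lemma 4.** *For $f\in\mathcal M$ we have $\tau_n(|f|)\asymp T_n(|f|)$. Consequently, $P_{\mathbf n}\asymp T_{\mathbf n}(p)$ and $\tau_{\mathbf n}(\operatorname{Re}g)\asymp S$.*

*Proof.* Write $|f(\theta)|=\phi(\xi(\theta))$, and set

$$
\tilde\phi(y)=\inf_{0<x\le4}(1+y/x)\phi(x).
$$

This function is concave and nondecreasing. Lemma 3(iii) gives $\tilde\phi\asymp\phi$ on $(0,4]$, and so $\tilde\phi(0+)=0$. Hence $\tilde\phi(y)=\int_{(0,4]}\min\{y,t\}\,d\varsigma(t)$, where $\varsigma$ is the positive measure for which $\varsigma((y,4])$ is the right derivative of $\tilde\phi$ at $y<4$. Therefore

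$$
|f|\asymp\int_{(0,4]}\frac{t\xi}{\xi+t}\,d\varsigma(t).
$$

It remains to compare $\tau_n(t\xi/(\xi+t))$ with $T_n(t\xi/(\xi+t))$. These are the matrices $F_t$ and $B_t$ of Section 3 for the generating function $\xi$. Lemma 1 gives $B_t\preceq2F_t$.

For the converse, let $\zeta\in(0,1)$ solve $\zeta+\zeta^{-1}=2+t$. The Fourier coefficients of $t/(\xi+t)$ are $\frac{1-\zeta}{1+\zeta}\zeta^{|j|}$. Also $F_t\mathbf 1=t(T_n(\xi)+tI)^{-1}(e_1+e_n)$, where $e_1,e_n$ are coordinate vectors. These facts give

$$
(B_t\mathbf 1)_s=t\,\frac{\zeta^s+\zeta^{n+1-s}}{1+\zeta},\qquad
(F_t\mathbf 1)_s=t\,\frac{\zeta^s+\zeta^{n+1-s}}{1+\zeta^{n+1}}.
$$

Thus $D(F_t)\preceq2D(B_t)$. By (3), $E_t\preceq D(E_t)\preceq D(B_t)\preceq B_t$, that is, $F_t\preceq2B_t$.

The multilevel assertions follow by taking Kronecker sums. $\square$

**Lemma 5.** *We have $S\gtrsim\operatorname{Re}g(\boldsymbol\delta)\,I$ and $\sigma_{\min}(T)\gtrsim\mu$.*

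*Proof.* The first claim follows from Lemmas 4 and 3(i). It implies $\sigma_{\min}(T)\gtrsim\operatorname{Re}g(\boldsymbol\delta)$.

Fix a direction, drop its index, and put $\beta=h\sum_{|j|\le n+1}ja_j$. A termwise estimate gives $|\operatorname{Im}f(\delta)+\pi\beta|\le\pi K(\delta)$. It therefore suffices to prove $\sigma_{\min}(T)\ge|\beta|/2$. Passing to $T^\top$ if necessary, we may assume $\beta>0$.

Let $w_s=1+sh$ for $1\le s\le n$, and $w_s=0$ otherwise. For $1\le s\le n$, the difference $w_s-w_{s-j}$ is at least $jh$ if $|j|\le n+1$, and is nonnegative if $|j|>n+1$. Hence

$$
(T_n(f)w)_s=\sum_ja_j(w_s-w_{s-j})\ge\beta.
$$

Extend $w$ as a constant in the other directions. The other summands of $T$ have nonnegative row sums, so $Tw\ge\beta\mathbf 1$ entrywise. Since $T^{-1}\ge0$ and $w\le2\cdot\mathbf 1$, the row sums of $T^{-1}$ are at most $2/\beta$. The same holds for its column sums, because $T^{-\top}=YT^{-1}Y$. Thus $\|T^{-1}\|\le2/\beta$. $\square$

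**Lemma 6.** *Let $m$ and $\ell$ be as in Theorem 1(a), and let $A>0$. If*

$$
p\le A\big(m+\operatorname{Re}g+\ell^{-1}\min\{|g|,2^\ell m\}\big),
$$

*then $\kappa(P_{\mathbf n})\lesssim A$.*

*Proof.* Since $|g|\le p$, inequality (5) gives $U(T_{\mathbf n}(p))\le1$. Theorem 1(a) and (6) give $V(T_{\mathbf n}(p))\le36A$. Now apply Lemma 4. $\square$

### 4.3 Lower bounds over the whole algebra

A nonsymmetric direction couples neighbouring sine modes. This coupling bounds the products of neighbouring eigenvalues of any $\tau$ preconditioner from below, however irregular those eigenvalues are. Put

$$
\gamma_j=q_j^\top T_{n_1}(f_1)\,q_{j+1},\qquad \mathcal E(u)=\|S^{-1/2}Tu\|^2=\sup_{v\ne0}\frac{|v^*Tu|^2}{v^*Sv}.
$$

**Lemma 7.** *Let $P\succ0$ be a $\tau$ matrix, with eigenvalue $\lambda_{j,\mathbf j'}$ on $q_j\otimes q_{\mathbf j'}$. Then*

$$
|\gamma_j|\le U(P)\sqrt{\lambda_{j,\mathbf j'}\lambda_{j+1,\mathbf j'}}. \tag{11}
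$$

*Moreover, for all $w\in\mathbb C^{n_1}$ and $z\in\mathbb C^{n_2\cdots n_k}$,*

$$
\|z\|^2\sum_{j=1}^{n_1-1}|\gamma_j|\,|q_j^\top w|\,|q_{j+1}^\top w|\le\kappa(P)\,\mathcal E(w\otimes z). \tag{12}
$$

*Proof.* By orthogonality, $\gamma_j=(q_j\otimes q_{\mathbf j'})^\top T(q_{j+1}\otimes q_{\mathbf j'})$. This gives (11).

Multiply (11) by $|q_j^\top w|\,|q_{j+1}^\top w|\,|q_{\mathbf j'}^\top z|^2$, apply the arithmetic–geometric mean inequality, and sum over $j$ and $\mathbf j'$. The left side of (12) is then at most $U(P)\,u^*Pu$, where $u=w\otimes z$.

On the other hand, $T^{-1}ST^{-\top}=\mathcal H(T^{-1})\preceq V(P)P^{-1}$. Taking inverses gives $P\preceq V(P)\,T^\top S^{-1}T$. Hence $u^*Pu\le V(P)\mathcal E(u)$. $\square$

**Lemma 8.** *Let $\delta_1\le t\le\pi/4$ and $j=\lfloor t/\delta_1\rfloor$. Then, with an absolute constant $C$,*

$$
|\gamma_j|\ge\frac2{\pi^2}|\operatorname{Im}f_1(t)|-C\operatorname{Re}f_1(t).
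$$

*Proof.* Drop the index $1$. We have $t/2\le j\delta<(j+1)\delta\le2t\le\pi/2$. By Lemma 3(i), (ii) and $|\theta-\sin\theta|\le\theta^2/2$,

$$
\Big|f(\theta)-\iota\,\frac{\operatorname{Im}f(t)}t\sin\theta\Big|\lesssim\Big(1+\frac{\xi(\theta)}{t^2}\Big)\operatorname{Re}f(t).
$$

The vectors $q_j$ and $q_{j+1}$ are eigenvectors of $T_n(\xi)$ with eigenvalues at most $4t^2$. By (5), the remainder therefore contributes $O(\operatorname{Re}f(t))$ to $\gamma_j$.

For the main term, use $(T_n(\iota\sin\theta)u)_s=(u_{s-1}-u_{s+1})/2$, and $\sum_{s=1}^n\sin ls\delta=\cot(l\delta/2)$ for odd $l$. This gives

$$
\begin{aligned}
q_j^\top T_n(\iota\sin\theta)q_{j+1}
&=h\sin((j+1)\delta)\Big[\cot\frac\delta2-\cot\frac{(2j+1)\delta}2\Big]\\
&=\frac{h\sin((j+1)\delta)\,\sin j\delta}{\sin(\delta/2)\,\sin((j+\frac12)\delta)}
\ \ge\ \frac2\pi\sin j\delta\ \ge\ \frac{2t}{\pi^2}.\qquad\square
\end{aligned}
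$$

We shall apply (12) to the wave packets

$$
z_i(\vartheta)=\sqrt{h_i}\,\big(\sin^3(s\delta_i)\,e^{-\iota\vartheta s}\big)_{s=1}^{n_i},\qquad \|z_i(\vartheta)\|\asymp1.
$$

**Lemma 9.** *Let $u=z_1(\vartheta_1)\otimes\dots\otimes z_k(\vartheta_k)$. Then $\|Tu\|\lesssim\mu+|g(\boldsymbol\vartheta)|$. If $g(\boldsymbol\vartheta)$ is real and at least $\mu$, then also $\mathcal E(u)\lesssim g(\boldsymbol\vartheta)$.*

*Proof.* Let $\omega(\boldsymbol\theta)=\prod_i\big(1+\xi(\theta_i-\vartheta_i)/\delta_i^2\big)$. The function $\sin^3$ on $[0,\pi]$, extended by zero, has a Lipschitz second derivative. Its third differences with step $\delta_i$ are therefore $O(\delta_i^3)$. Since $\xi(\theta)=|1-e^{\iota\theta}|^2$, Parseval's identity gives

$$
\int\omega^3|\hat u|^2\lesssim1.
$$

By Lemma 3(iii) and (iv), $|g|\lesssim(\mu+|g(\boldsymbol\vartheta)|)\,\omega$. This proves the first claim.

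The same two estimates, applied to the functions $\operatorname{Re}f_i$, give

$$
\operatorname{Re}g(\boldsymbol\vartheta)\lesssim\omega(\boldsymbol\theta)\big(\operatorname{Re}g(\boldsymbol\theta)+\operatorname{Re}g(\boldsymbol\delta)\big).
$$

By Lemma 5, it follows that $\operatorname{Re}g(\boldsymbol\vartheta)\,T_{\mathbf n}(1/\omega)\lesssim S$. If $g(\boldsymbol\vartheta)\ge\mu$ is real, we conclude that

$$
|v^*Tu|^2\le\int\frac{|\hat v|^2}{\omega}\int\omega|g|^2|\hat u|^2\lesssim\frac{v^*Sv}{g(\boldsymbol\vartheta)}\,g(\boldsymbol\vartheta)^2.\qquad\square
$$

### 4.4 Comparison with the best $\tau$ preconditioner

**Theorem 2.** *Under Hypothesis 1, with constants depending only on $k$,*

$$
\rho\lesssim\kappa_\tau\le\kappa(P_{\mathbf n})\lesssim\rho+\log n_{\max},
\qquad \kappa\big(T_{\mathbf n}(|g|)\big)\lesssim\log n_{\max}.
$$

*In particular, $\kappa(P_{\mathbf n})\lesssim\kappa_\tau+\log n_{\max}$.*

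*Proof. Upper bounds.* Take $m=\sigma_{\min}(T)$, and $\ell$ as in Theorem 1(b). Lemma 5 gives $m\gtrsim\mu$, and Lemma 3(iii) gives $\|g\|_\infty\lesssim n_{\max}^2\mu$. Hence $\ell\lesssim\log n_{\max}$, which proves the bound for $T_{\mathbf n}(|g|)$.

The largest of the numbers $|\operatorname{Im}f_i|$ is at most $|\operatorname{Im}g|+(k-1)b$. Therefore

$$
p\le\operatorname{Re}g+\sum_i|\operatorname{Im}f_i|\le2|g|+2(k-1)\rho\,(\mu+\operatorname{Re}g). \tag{13}
$$

Since $|g|\le2^\ell m$, Lemma 6 applies with $A\lesssim\rho+\ell$.

*Lower bound.* As $\kappa_\tau\ge1$, we may assume that $\rho$ exceeds a large constant. In particular, $k\ge2$. Let $\boldsymbol\theta\in[-\pi,\pi]^k$ attain the maximum in (10), and put $L=\mu+\operatorname{Re}g(\boldsymbol\theta)$. After renumbering the directions,

$$
|\operatorname{Im}f_i(\theta_i)|\ge(\rho-1)L,\qquad i=1,2.
$$

We first move to a point where the two imaginary parts cancel. For $i=1,2$, the monotonicity of the coefficients of $f_i$ gives

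$$
\operatorname{Re}f_i(\pi)=2\sum_{j\text{ odd}}a_j\ge\sum_ja_j\ge|\operatorname{Im}f_i(\theta_i)|\ge L\ge\operatorname{Re}f_i(\theta_i).
$$

So there is $t_i\in[|\theta_i|,\pi]$ with $\operatorname{Re}f_i(t_i)=L$. By Lemma 3(i) and (ii),

$$
|\operatorname{Im}f_i(t_i)|\ge(\rho-1-\pi^2)L\ge\rho L/2.
$$

We may assume $|\operatorname{Im}f_1(t_1)|\le|\operatorname{Im}f_2(t_2)|$, and we write $t=t_1$. Since $\operatorname{Im}f_2$ is odd and continuous, some $t'\in[-t_2,t_2]$ satisfies $\operatorname{Im}f_2(t')=-\operatorname{Im}f_1(t)$. At $\boldsymbol\vartheta=(t,t',0,\dots,0)$ the value of $g$ is real, and

$$
\mu\le L\le g(\boldsymbol\vartheta)\le(2+\pi^2)L.
$$

By Lemma 9, the corresponding packet satisfies $\mathcal E(u)\lesssim L$. Write it as $u=w\otimes z$, with $w=z_1(t)$.

Lemma 3(ii) gives $t\lesssim1/\rho$. Lemma 3(iii) and $\mu\le L$ give $\rho\lesssim1+t^2/\delta_1^2$. For large $\rho$ we thus have $8\delta_1\le t\le\pi/4$. With $j=\lfloor t/\delta_1\rfloor$, Lemma 8 yields $|\gamma_j|\gtrsim\rho L$.

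It remains to estimate two sine coefficients of $w$. Dropping the index $1$, put $\Phi(\eta)=h\sum_{s=1}^n\sin^3(s\delta)e^{\iota\eta s}$. Then

$$
q_l^\top w=\frac{\Phi(l\delta-t)-\Phi(-l\delta-t)}{\iota\sqrt2}.
$$

For $|\eta|\le\delta$,

$$
|\Phi(\eta)|\ge h\sum_s\sin^3(s\delta)\cos\big(\eta(s-\tfrac{n+1}2)\big)\ge h\sum_s\sin^4(s\delta)=\frac38.
$$

For $t\le|\eta|\le\pi$, summation by parts gives

$$
|\Phi(\eta)|\le\frac{2h}{|1-e^{\iota\eta}|}\le\frac\delta t\le\frac18.
$$

Hence $|q_l^\top w|\ge1/(4\sqrt2)$ for $l=j,j+1$. Keeping the $j$-th term in (12), we obtain $\rho L\lesssim\kappa(P)L$ for every positive definite $\tau$ matrix $P$. $\square$

**Remark 1.** Inequality (13) and the point $\boldsymbol\vartheta$ constructed above show that

$$
\rho\asymp\max_{\boldsymbol\theta}\frac{\mu+p(\boldsymbol\theta)}{\mu+|g(\boldsymbol\theta)|}.
$$

This explains the obstruction. A single sine mode contains all the frequencies $(\pm\theta_1,\dots,\pm\theta_k)$. The imaginary parts add up at some of these frequencies and cancel at others, but a $\tau$ matrix assigns one eigenvalue to all of them.

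## 5 Application to Riemann–Liouville fractional diffusion equations

Consider

$$
\frac{\partial u}{\partial t}=\sum_{i=1}^k\Big(d_{i,+}\frac{\partial_+^{\alpha_i}}{\partial x_i^{\alpha_i}}+d_{i,-}\frac{\partial_-^{\alpha_i}}{\partial x_i^{\alpha_i}}\Big)u+\varphi\qquad\text{in }(0,1)^k,
$$

with zero boundary values, left and right R.-L. derivatives, and a source term $\varphi$. The constants $d_{i,\pm}$ are nonnegative, with $d_{i,+}+d_{i,-}>0$. We call direction $i$ *nonsymmetric* if $d_{i,+}\ne d_{i,-}$.

The implicit Euler method with the shifted Grünwald formula [13] leads, as in [7], to the matrix $T_{\mathbf n}(g)$ with

$$
g=\nu+\sum_if_i(\theta_i),\qquad \nu=\frac1{\Delta t},\qquad f_i=\nu M_i\big(d_{i,+}v_{\alpha_i}+d_{i,-}\overline{v_{\alpha_i}}\big). \tag{14}
$$

Here $M_i=\Delta t/h_i^{\alpha_i}$ and $v_\alpha(\theta)=-e^{-\iota\theta}(1-e^{\iota\theta})^\alpha$. We allow all $\alpha_i\in[1,2]$. In this section, constants may depend on $k$ and the $d_{i,\pm}$, but on nothing else.

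With $c_l=(-1)^l\binom\alpha l$, we have

$$
v_\alpha(\theta)=(1-e^{-\iota\theta})+\sum_{j\ge1}c_{j+1}(1-e^{\iota j\theta}).
$$

Since $c_2\ge0$ and $c_{l+1}=c_l(l-\alpha)/(l+1)$, Hypothesis 1 holds. For $0<\zeta<1$,

$$
\sum_{j\ge1}c_{j+1}\frac{1-\zeta^j}{1-\zeta}=\frac{1-(1-\zeta)^{\alpha-1}}\zeta .
$$

Letting $\zeta\uparrow1$ gives

$$
\sum_{j\ge1}jc_{j+1}\le1. \tag{15}
$$

Besides $P_{\mathbf n}$, we consider the preconditioner $P^H_{\mathbf n}=\tau_{\mathbf n}(\operatorname{Re}g)$ based on the symmetric part.

**Remark 2.** The papers [7, 10] use the Hankel correction of $T_n(\operatorname{Re}v_\alpha)$ in place of $\tau_n(\operatorname{Re}v_\alpha)$. If $a_l$ are the coefficients of $\operatorname{Re}v_\alpha\in\mathcal M$, its eigenvalue at $\theta=j\delta$ is

$$
\sum_{0<|l|<n}a_l(1-\cos l\theta)+\sum_{|l|\ge n}a_l.
$$

Apply Lemma 3(i) to the truncated coefficients and use $n\theta\ge1$. This eigenvalue is then comparable to $\operatorname{Re}v_\alpha(\theta)$, with absolute constants.

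The construction in [7] inserts this matrix into the identity

$$
|d_+v_\alpha+d_-\overline{v_\alpha}|^2=(d_+-d_-)^2\xi^\alpha+4d_+d_-(\operatorname{Re}v_\alpha)^2.
$$

For $k=1$ it uses the analogous expansion of $|\nu+f_1|^2\asymp(\nu+|f_1|)^2$. Up to scaling, the preconditioners of [7] and [10] for this scheme are therefore spectrally equivalent to $P_{\mathbf n}$ and $P^H_{\mathbf n}$, respectively, with absolute constants. By (6), the next theorem applies to them too.

For a nonsymmetric direction, define

$$
\Lambda_i=\min\Big\{\frac1{\alpha_i-1},\log(1+M_i)\Big\},\qquad
\Sigma_i=\min\Big\{\frac1{\alpha_i-1},\sqrt{M_i}\Big\},
$$

where $1/0=\infty$. For a symmetric direction, put $\Lambda_i=\Sigma_i=0$. In both cases $\Lambda_i\le\Sigma_i$. Number the directions so that $\Sigma_1\ge\Sigma_2\ge\cdots$, and put $\Sigma_2=0$ if $k=1$.

**Theorem 3.** *Let $g$ be given by (14), with $\alpha_i\in[1,2]$, $n_i\ge2$ and $0<\Delta t\le1$. Then*

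$$
\kappa_\tau\asymp\kappa(P_{\mathbf n})\asymp1+\max_i\Lambda_i+\Sigma_2,
\qquad
\kappa(P^H_{\mathbf n})\asymp1+\Sigma_1 .
$$

*The constants depend only on $k$ and the diffusion coefficients.*

*Proof.* Write $\varepsilon_i=\alpha_i-1$.

*Step 1: evaluation of $\rho$.* For $0<t\le\pi$,

$$
v_\alpha(t)=\big(2\sin\tfrac t2\big)^\alpha e^{\iota\psi},\qquad \psi=(1-\tfrac\alpha2)(\pi-t).
$$

Here $0\le\psi\le\pi/2$ and $\pi/2-\psi\asymp\alpha-1+t$. Hence

$$
\operatorname{Re}f_i(t)\asymp\nu M_it^{\alpha_i}(\varepsilon_i+t),\qquad |f_i(t)|\lesssim\nu M_it^{\alpha_i}. \tag{16}
$$

If direction $i$ is nonsymmetric, $\alpha_i\le3/2$ and $t\le\pi/2$, then also

$$
|\operatorname{Im}f_i(t)|\gtrsim\nu M_it^{\alpha_i}. \tag{17}
$$

Since $\Delta t\le1$, (16) gives $\mu\asymp\nu$.

Put $y=M_it^{\alpha_i}$. Then $t\gtrsim y/M_i$, so

$$
\nu+\operatorname{Re}f_i(t)\gtrsim\nu\big(1+\varepsilon_iy+y^2/M_i\big)\ge\nu y\big(\varepsilon_i+M_i^{-1/2}\big).
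$$

Consequently, in every direction,

$$
|\operatorname{Im}f_i(\theta_i)|\lesssim\Sigma_i\operatorname{Re}g(\boldsymbol\theta). \tag{18}
$$

Conversely, suppose that $10\le y\le\Sigma_i$, and put $t_i=(y/M_i)^{1/\alpha_i}$. Then $\varepsilon_i\le1/y$, and

$$
\delta_i\le\sqrt y\,h_i\le t_i\le y^{-1/\alpha_i}\le y^{1/y-1}\le2/y.
$$

By (16) and (17),

$$
|\operatorname{Im}f_i(t_i)|\gtrsim\nu y,\qquad\operatorname{Re}f_i(t_i)\lesssim\nu. \tag{19}
$$

Inequality (18) gives $\rho\lesssim1+\Sigma_2$. If $\Sigma_2\ge10$, take $y=\Sigma_2$ and evaluate the quotient in (10) at $(t_1,t_2,0,\dots,0)$. We obtain $\rho\asymp1+\Sigma_2$, and Theorem 2 gives $\kappa_\tau\gtrsim1+\Sigma_2$.

*Step 2: the upper bound for $P_{\mathbf n}$.* We use Lemma 6 with $m=\nu$, which is admissible because $S\succeq\nu I$.

If $\Lambda_1=\Sigma_1$, then $p\lesssim(1+\Lambda_1)\operatorname{Re}g$ by (18).

Otherwise $\Lambda_1=\log(1+M_1)$. Let $\ell$ be the least positive integer with $2^\ell\nu\ge\|f_1\|_\infty$, so that $\ell\lesssim1+\Lambda_1$. We have

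$$
|\operatorname{Im}f_1|\le\min\{|g|,2^\ell\nu\}+\sum_{i\ge2}|\operatorname{Im}f_i|.
$$

Together with (18), this gives $p\lesssim\min\{|g|,2^\ell\nu\}+(1+\Sigma_2)\operatorname{Re}g$.

In both cases, $\kappa(P_{\mathbf n})\lesssim1+\Lambda_1+\Sigma_2$.

*Step 3: the lower bound $\kappa_\tau\gtrsim\Lambda_i$.* For this step only, move an arbitrary nonsymmetric direction to the first position and drop its index. We may assume that $\Lambda$ exceeds a large constant. Then $M$ is large and $\varepsilon\le1/\Lambda\le1/4$.

Multiply $g$ by $h^\alpha$, which does not change $\kappa_\tau$, and put $\eta=M^{-1/\alpha}$. Now

$$
f=d_+v_\alpha+d_-\overline{v_\alpha},\qquad \mu\asymp\nu=\eta^\alpha,\qquad h\le\eta\le1.
$$

We test (12) with the boundary layer $w_s=e^{-\eta s}$ and with $z=z_2(0)\otimes\dots\otimes z_k(0)$, where $z=1$ if $k=1$. We claim that $\mathcal E(w\otimes z)\lesssim1$.

Let $\chi_s=e^{-\eta|s|}$ for $s\in\mathbb Z$, and let $a_j$ be the coefficients of $f$. Then

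$$
T(w\otimes z)=w\otimes z'+w'\otimes z+w''\otimes z.
$$

Here $z'$ is the image of $z$ under the Toeplitz matrix generated by $\nu+\sum_{i\ge2}f_i$, and

$$
w'_s=\sum_ja_j(\chi_s-\chi_{s-j}),\qquad w''_s=\sum_{j:\,s-j\notin[1,n]}a_j\chi_{s-j}.
$$

Lemma 9 gives $\|z'\|\lesssim\nu$, so $\|w\otimes z'\|^2\lesssim\nu^2/\eta\le\nu$. Since $|\hat\chi(\theta)|\lesssim\eta/(\eta^2+\theta^2)$ and $1\le\alpha\le5/4$,

$$
\|w'\|^2\lesssim\int_0^\pi\frac{\theta^{2\alpha}\eta^2}{(\eta^2+\theta^2)^2}\,d\theta\lesssim\eta^{2\alpha-1}\le\nu.
$$

As $S\succeq\nu I$, the images of the first two terms under $S^{-1/2}$ have bounded norm.

For the third term, let $R_s$ be the row sums of $T_n(f)$. Then $0\le w''_s\le R_s$, and $S\succeq\frac12\operatorname{diag}(R_s)\otimes I$ by (3). The Cauchy–Schwarz inequality and (15) give

$$
\|S^{-1/2}(w''\otimes z)\|^2\le2\|z\|^2\sum_sR_s\le2\|z\|^2\sum_j|j|a_j\lesssim1.
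$$

This proves the claim.

Summing a geometric series and using $\eta\ge h$, we find

$$
q_j^\top w=\sqrt{2h}\,\frac{\big(1-(-1)^je^{-\eta/h}\big)e^{-\eta}\sin j\delta}{|1-e^{-\eta+\iota j\delta}|^2}\gtrsim\frac{\sqrt\delta}{j\delta}
\qquad\text{for }\eta\le j\delta\le\frac\pi2.
$$

By Lemma 8, (16) and (17), there is a constant $c_*\in(0,\pi/4]$ such that $|\gamma_j|\gtrsim(j\delta)^\alpha$ whenever $\varepsilon\le c_*$ and $j\delta\le c_*$. Thus (12) yields

$$
\kappa_\tau\gtrsim\sum_{\eta\le j\delta\le c_*}\delta\,(j\delta)^{\varepsilon-1}\ge\int_{\eta+\delta}^{c_*}t^{\varepsilon-1}\,dt.
$$

For large $M$,

$$
\eta+\delta\le5M^{-4/5}\le(1+M)^{-1/2}\le e^{-\Lambda/2}.
$$

Also $t^\varepsilon\ge e^{-1/2}$ for $t\ge e^{-\Lambda/2}$. The integral is therefore at least $e^{-1/2}(\Lambda/2+\log c_*)\gtrsim\Lambda$. With Steps 1 and 2, this proves the first assertion.

*Step 4: the preconditioner $P^H_{\mathbf n}$.* Lemma 2 gives $V(S)\le2$, while (5) and (18) give $U(S)\lesssim1+\Sigma_1$. The upper bound follows from Lemma 4.

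For the lower bound, we may assume that $\Sigma_1$ is large. Take $y=\Sigma_1$ in (19) and $j=\lfloor t_1/\delta_1\rfloor$. Lemma 8 gives $|\gamma_j|\gtrsim\nu\Sigma_1$. By (16) and (19), the eigenvalues of $P^H_{\mathbf n}$ with indices $(j,1,\dots,1)$ and $(j+1,1,\dots,1)$ are $O(\nu)$. Hence $U(P^H_{\mathbf n})\gtrsim\Sigma_1$ by (11).

Finally, $P^H_{\mathbf n}\succeq\nu I$, and Lemma 9 with $\boldsymbol\vartheta=\mathbf 0$ gives $\sigma_{\min}(T)\lesssim\nu$. Thus $V(P^H_{\mathbf n})\ge\nu\|T^{-1}\|\gtrsim1$. $\square$

## 6 Examples

**Example 1 (the logarithms in Theorems 1 and 2 are necessary).** Let $k=1$ and $g=1-e^{\iota\theta}$, so that $\nu=0$ and $\rho=1$. We show that

$$
\kappa(P_n)\asymp\kappa\big(T_n(|g|)\big)\asymp\log n,\qquad\text{whereas}\qquad\kappa_\tau\le\frac{3+\sqrt5}2 .
$$

Here $T^{-1}$ is the lower triangular matrix of ones. Thus $\mathcal H(T^{-1})=\frac12(I+\mathbf 1\mathbf 1^\top)$, and

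$$
V(P_n)\ge\tfrac12\mathbf 1^\top P_n\mathbf 1=2h\sum_{j\le n,\ j\text{ odd}}\frac{\cos^2(j\delta/2)}{\sin(j\delta/2)}\gtrsim\log n.
$$

Testing with $q_n$ gives $U(P_n)\ge\sin(n\delta/2)\ge1/2$. Theorem 2 and Lemma 4 complete the proof of the first assertion.

For the second, note that $S=T_n(\xi)/2$, and consider the $\tau$ matrix

$$
P^\star=\tfrac12(I+Y)S+(I-Y).
$$

Its eigenvalues alternate between $1-\cos j\delta$ and $2$. With respect to the eigenspaces of $Y$ for $+1$ and $-1$,

$$
T=\begin{bmatrix}S_+&B^\top\\-B&S_-\end{bmatrix},\qquad P^\star=\begin{bmatrix}S_+&0\\0&2I\end{bmatrix}.
$$

The second diagonal block of $T^{-1}$ is $(S_-+BS_+^{-1}B^\top)^{-1}$. Being symmetric, it equals the corresponding block of $\mathcal H(T^{-1})$, which is $I/2$ because $Y\mathbf 1=\mathbf 1$. So $P^\star$ is the exact block diagonal Schur complement preconditioner of saddle point theory [1, 14].

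With $C=BS_+^{-1/2}/\sqrt2$, we have $\|C\|\le1$, and $(P^\star)^{-1}YT$ is similar to

$$
\begin{bmatrix}I&C^\top\\C&CC^\top-I\end{bmatrix}.
$$

Each eigenvalue is either $1$ or a root of $\lambda^2-c^2\lambda-1$, where $c$ is a singular value of $C$. All moduli lie in $[\frac{\sqrt5-1}2,\frac{\sqrt5+1}2]$, as required.

Up to scaling, this $g$ is the limit of (14) with $\alpha=1$, $d_+=0$ and $\Delta t\to\infty$. Some upper bound on $\Delta t$ is therefore necessary in Theorem 3.

**Example 2 (orders close to one).** In (14), take $n_i=n$, $\Delta t=1$ and $1\le\alpha_i\le1+n^{-1/2}$ for all $i$. Theorems 2 and 3 give the following condition numbers.

| Nonsymmetric directions | $P^H_{\mathbf n}$ [10] | $P_{\mathbf n}$ [7] | Best $\tau$ matrix | $T_{\mathbf n}(\lvert g\rvert)$ [17] |
|---|---|---|---|---|
| none | $\asymp1$ | $\asymp1$ | $\asymp1$ | $1$ |
| one | $\asymp\sqrt n$ | $\asymp\log n$ | $\asymp\log n$ | $O(\log n)$ |
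| two or more | $\asymp\sqrt n$ | $\asymp\sqrt n$ | $\asymp\sqrt n$ | $O(\log n)$ |

With one nonsymmetric direction, the preconditioner of [7] reduces a square root to a logarithm. With two or more, no $\tau$ matrix improves on the order attained in [10]. The last column shows that this loss is caused by the algebra, and not by the use of the absolute value.

In the two-dimensional experiment for this scheme in [7, Example 2], the time step is $1/\lceil n^{\alpha_1}\rceil$. One of the two Courant numbers is then bounded, so $\Sigma_2=O(1)$ and the square root regime is not reached.

**Example 3 (a fixed generating function).** Let $k\ge2$, and let $g$ satisfy Hypothesis 1 with $\nu>0$, independently of $\mathbf n$. We use the calculus of generalized locally Toeplitz (GLT) sequences [5].

The sequence $\{P_{\mathbf n}\}$ has GLT symbol $p$, so $\{P_{\mathbf n}^{-1/2}TP_{\mathbf n}^{-1/2}\}$ has symbol $g/p$. Hence the symmetric matrices $YP_{\mathbf n}^{-1/2}TP_{\mathbf n}^{-1/2}$ and $YT_{\mathbf n}(g/p)$ differ by a zero-distributed sequence.

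By [4], for an integrable function $\phi$ with real Fourier coefficients, the eigenvalues of $YT_{\mathbf n}(\phi)$ are distributed as $\pm|\phi|$, each sign having weight $1/2$. The eigenvalues of $P_{\mathbf n}^{-1}YT$ are therefore distributed as $\pm|g|/p$. They fill the intervals $\pm[\min(|g|/p),1]$. In view of Remark 1, the term $\rho$ is not due to a few outliers in this case.

The same argument applies to the two-level preconditioner of [7]. Its symbol is $p$, and $p=|g|$ everywhere only when all the $f_i$ are real. The cluster at $\pm1$ stated in Section 4.1 of the arXiv version of [7] should thus be replaced by the distribution above. The one-level result of that paper is not affected.

## 7 Conclusions

Under Hypothesis 1, the symbol-based preconditioner attains the smallest condition number available in the $\tau$ algebra, up to a constant factor and an additive logarithm. For the first-order R.-L. scheme on the unit cube with $\Delta t\le1$, the constant factor suffices, and (2) gives the exact order. Condition numbers bounded uniformly in the fractional orders, the mesh and the time step therefore require preconditioners outside the algebra as soon as one direction is nonsymmetric.

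The lower bounds concern the condition number in (1). We have not proved matching lower bounds on the MINRES iteration count for arbitrary $\tau$ matrices. It also remains open whether $\kappa(P_{\mathbf n})\asymp\kappa_\tau$ throughout Hypothesis 1 when $\nu\gtrsim\mu$. Finally, the proofs do not cover matrix-valued generating functions, nor the second-order weighted and shifted Grünwald scheme, which loses the sign pattern (7) for orders close to one.
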